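# Switched control of quantized linear systems: order-independent bounds on the smallest invariant set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a minimal single-input single-output discrete-time linear plant of any order whose control input and measured error are both rounded to integers. It is subject to an unknown constant input disturbance and, possibly, a bounded persistent one. Let $\gamma^*$ be the smallest error amplitude that a causal controller can ultimately guarantee with bounded state. Let $M$ and $Z$ be the Mahler measures of the plant's monic denominator and of its numerator. Let $\mu$ be the optimal amplitude when the input is real-valued and the output rounding is replaced by arbitrary noise of amplitude $1/2$. We prove that $\gamma^*\le\mu+2Z$ for every plant, and that $\gamma^*\ge\frac1{10}(1-8/M)(\mu+2Z)$ when $M>8$. The upper bound uses a switched linear error feedback that, for arbitrary commands, comes arbitrarily close to a factor four of the best causal converter, whatever the zeros of the plant. Linear time-invariant error feedback can be worse by a factor proportional to the square root of the order. Finally, if the disturbance is constant, no pole lies outside the closed unit disc, no zero lies on the unit circle, and $Z<1/4$, the quantized error can be globally steered to two adjacent values.

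## I. Introduction

A digital feedback loop reads its error through one converter and acts through another, and the hardware fixes the resolution of both. The error cannot in general be driven to zero. The designer must therefore ask how small a set it can be confined to, and whether a controller that exploits the structure of the quantizers does better than one that treats them as noise.

Papadopoulos, Terraneo, Leva and Prandini [1] pose this problem for rounding quantizers and an unknown constant disturbance. For an integrator with unit delay, they show that a switched PI controller has an invariant set on which the quantized error takes two values, where the ordinary PI controller can produce three. They leave larger classes of plants open.

We study the problem for all minimal single-input single-output plants and all causal controllers. With $\gamma^*$, $\mu$, $M$ and $Z$ as in the abstract, our main result is

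$$
\tfrac1{10}\Big(1-\frac8M\Big)(\mu+2Z)\ \le\ \gamma^*\ \le\ \mu+2Z. \tag{1}
$$

The lower bound is informative only when $M>8$. Neither $\mu$ nor $Z$ involves a quantizer, and the constants do not depend on the order of the plant. In particular, (1) determines $\gamma^*$ within a factor 20 for every plant with $M\ge16$.

The proof shows that the two quantizers play opposite roles.

- *At the input, switching can gain an unbounded factor.* For every plant, a switched linear converter reproduces the effect of any real command on the output to any accuracy larger than $2Z$. No causal converter with uniformly bounded state error does better than $Z/2$. For some plants of order $n$ with $Z=2$, linear time-invariant error feedback cannot do better than $\sqrt{n/8}$.
- *At the output, little can be gained when $M$ is large.* If $M>8$, every convex set that can be attained with a rounding sensor can also be attained under arbitrary measurement noise and persistent disturbances of any amplitude below $1/2-4/M$.

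We also extend the two-level behavior found in [1] to plants of any order. This result assumes a constant disturbance, no poles outside the closed unit disc, no zeros on the unit circle, and $Z<1/4$.

Earlier work can be grouped by whether the quantizer may be designed. If it may, the data-rate theorem identifies $\log_2M$ as the critical number of bits per sample [2], and for logarithmic quantizers a sector-bound model is exact for quadratic stabilization [3]. If a uniform quantizer is assigned, only practical stability is possible for unstable plants [4]. Picasso and Bicchi [5] construct invariant sets under assigned input and output quantizers. A common alternative is to replace rounding errors by bounded noise and use $\ell_1$-optimal or set-valued control [6]. This gives upper bounds on $\gamma^*$, but leaves open how much is lost against controllers that dither or probe the thresholds.

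The work closest to our input result is that of Azuma and Sugie [7], [8]. They obtain the optimal linear dynamic quantizer in closed form, and it is stable for minimum-phase plants. For other plants, linear quantizers are designed numerically; see [9] for a recent account. Numerical lower bounds for general causal converters appear in [10]. The geometric mean of the frequency response is classical in noise shaping under a white-noise hypothesis [11]. We know of no earlier order-independent bound on the peak error for arbitrary zeros.

Our geometric tool, Lemma III.1, adapts the recent proof of the Komlós conjecture by Guo, Fang and Lu [12]. Rearranging a density along lines and estimating its mean height are their ideas. The cosine density comes from [13], passing to means from [14], and the Dirichlet energy is used in this setting in [15]. The induction over long chords goes back to Banaszczyk and Szarek [16]. The signs in the Komlós theorem are chosen offline, so we prove the causal form that feedback requires.

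Section II states the problem and the switched scheme. Section III constructs the invariant set, and Section IV proves the lower bounds. Section V treats two-level regulation, Section VI compares the scheme with linear error feedback, and Section VII concludes.

## II. The control problem and the switched scheme

### A. Notation

We write $\rho(y)$ for an integer nearest to $y$, with any fixed rule for ties. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\int_{\mathbb T}$ is the mean over the unit circle. On sequences, $z$ acts as the forward shift. A map is *multi-affine* if it is affine in each scalar argument separately. We write $s_{<k}$ for the entries of $s$ with index below $k$.

**Definition 1 (Mahler measure).** The Mahler measure of $f(z)=f_0\prod_i(z-z_i)$ is

$$
\mathfrak M(f)=|f_0|\prod_i\max(1,|z_i|)=\exp\int_{\mathbb T}\log|f|.
$$

The second equality is Jensen's formula.

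### B. The quantized system

The plant is

$$
\begin{aligned}
x(k+1)&=Ax(k)+B\big(\rho(u(k))+d\big)+Ew(k),\\
e(k)&=Cx(k),\qquad q(k)=\rho(e(k)).
\end{aligned}\tag{2}
$$

Here $(A,B,C)$ is a minimal single-input single-output realization of order $n\ge1$, and all matrices are known. The constant $d\in\mathbb R$ and the sequence $w(k)\in\mathbb R^m$ are unknown, with $|w(k)|_\infty\le1/2$. We allow $E=0$. Other quantizer steps reduce to (2) by rescaling the input and the output. The plant of [1] has $A=B=C=1$ and $E=0$.

Write $P(z)=C(zI-A)^{-1}B=b(z)/a(z)$ with $a(z)=\det(zI-A)$, and set

$$
M=\mathfrak M(a),\qquad Z=\mathfrak M(b),\qquad
\sigma=M\exp\int_{\mathbb T}\tfrac12\log\big(1+|C(zI-A)^{-1}E|^2\big). \tag{3}
$$

Thus $\sigma\ge M$, with equality when $E=0$.

A *controller* is any sequence of maps $u(k)=\kappa_k(q(0),\dots,q(k))$. No linearity, continuity or bound on memory is assumed.

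**Definition 2 (Attained set).** A controller *attains* $\mathcal X\subset\mathbb R^n$ if, for every $R$, there are $L_R$ and $k_R$ with the following property. Every closed-loop trajectory with $|x(0)|\le R$ and $|d|\le R$ satisfies $|x(k)|\le L_R$ for all $k$, and $x(k)\in\mathcal X$ for all $k\ge k_R$.

Let $\mathcal X_\gamma=\{x:|Cx|\le\gamma\}$. We define $\gamma^*$ as the infimum of the $\gamma$ for which some controller attains $\mathcal X_\gamma$ in (2).

### C. The noise model

For $\eta>0$, let $\mathcal N(\eta)$ be the system

$$
x(k+1)=Ax(k)+B(v(k)+d)+Ew(k),\qquad y(k)=Cx(k)+\nu(k),
$$

where $|w(k)|_\infty\le\eta$ and $|\nu(k)|\le\eta$. The input $v(k)$ is any real function of $y(0),\dots,y(k)$, and Definition 2 applies unchanged.

Let $\mu$ be the infimum of the $\gamma$ for which $\mathcal X_\gamma$ can be attained in $\mathcal N(1/2)$. It is finite: take a stabilizing linear controller, with integral action if $b(1)\ne0$. By scaling, the corresponding infimum for $\mathcal N(\eta)$ is $2\eta\mu$.

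### D. The proposed switched control scheme

A *converter* turns a real command $v$ causally into an integer input $\rho(u)$. The state error that it causes obeys

$$
\xi(k+1)=A\xi(k)+B\delta(k),\qquad \delta(k)=\rho(u(k))-v(k),\qquad \xi(0)=0. \tag{4}
$$

Our scheme computes $\xi$ from (4) and runs a controller $\kappa$ designed for $\mathcal N(1/2)$:

$$
y(k)=q(k)-C\xi(k),\qquad v(k)=\kappa_k(y(0),\dots,y(k)),\qquad u(k)=v(k)+c(\xi(k)). \tag{5}
$$

The function $c$ is *switched linear*. By this we mean that it is continuous, and linear on each of finitely many polyhedral cones that cover $\mathbb R^n$.

## III. Invariant set analysis

We start with the geometric fact on which the main upper and lower bounds both rest.

**Lemma III.1.** *Let $f_1,\dots,f_N$ be an orthonormal basis of $\mathbb R^N$. There is a multi-affine map $\Phi:[-1,1]^N\to[-4,4]^N$ with $\Phi(0)=0$ such that, for each $k$, the quantity $\langle\Phi(s),f_k\rangle-s_k$ depends only on $s_{<k}$.*

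*Proof.* Use the coordinates $t_k=\langle x,f_k\rangle$. Let $K_{N+1}$ be the cube $\{|x|_\infty\le4\}$. Let $\psi_{N+1}(x)=\prod_i\frac12\cos(\pi x_i/8)$ on the cube, and $\psi_{N+1}=0$ outside. This function has $L^2$ norm one. Its derivatives in the variables $x_i$ are mutually orthogonal in $L^2$ and have norm $\pi/8$. Hence $\|\partial\psi_{N+1}/\partial t_j\|_2=\pi/8$ for all $j$.

*Symmetrization.* For $k=N,\dots,1$, let $K_k$ be the Steiner symmetral of $K_{k+1}$ in the coordinate $t_k$. That is, each chord parallel to $f_k$ is slid along its line until it is centered at $t_k=0$. Let $\psi_k$ be the symmetric decreasing rearrangement of $\psi_{k+1}$ on each such line.

Then $K_k$ is compact, convex, and symmetric in each of $t_k,\dots,t_N$. The function $\psi_k$ has norm one and vanishes almost everywhere outside $K_k$.

No norm $\|\partial\psi/\partial t_j\|_2$ increases in this step. For $j=k$ this is the one-dimensional Pólya–Szegő inequality [17, Lemma 7.17]. For $j\ne k$, rearrangement commutes with translation in $t_j$ and does not increase $L^2$ distances [17, Theorem 3.5], so it does not increase difference quotients. Therefore $\|\partial\psi_1/\partial t_j\|_2\le\pi/8$ for all $j$.

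*The final body contains $(1,\dots,1)$.* Let $-\lambda_0=-1.01879\ldots$ be the largest zero of the derivative of the Airy function. Then $g(t)=\mathrm{Ai}(|t|-\lambda_0)$ is a positive solution of $g''=(|t|-\lambda_0)g$ on $\mathbb R$. For compactly supported $\phi\in H^1(\mathbb R)$, integration by parts gives

$$
\int\big(\phi'^2+(|t|-\lambda_0)\phi^2\big)=\int g^2\big((\phi/g)'\big)^2\ge0.
$$

After rescaling, $\tau^2\int\phi'^2+\tau^{-1}\int|t|\phi^2\ge\lambda_0\int\phi^2$ for every $\tau>0$. Apply this with $\tau=3/2$ on the lines parallel to $f_j$:

$$
\int|t_j|\,\psi_1^2\ \ge\ \frac32\Big(\lambda_0-\frac94\cdot\frac{\pi^2}{64}\Big)\ >\ \frac32(1.018-0.347)\ >\ 1.
$$

If $t$ has density $\psi_1^2$, then $(|t_1|,\dots,|t_N|)\in K_1$ almost surely. Its mean lies in $K_1$ and has all coordinates above one. By convexity and symmetry in each coordinate, $K_1$ contains the point $t=(1,\dots,1)$.

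*Undoing the symmetrizations.* For $s\in\{-1,1\}^N$ we construct numbers $t_j=s_j+c_j(s_{<j})$ such that

$$
(t_1,\dots,t_{k-1},1,\dots,1)\in K_k,\qquad k=1,\dots,N+1.
$$

The case $k=1$ has just been proved. Given the case $k$, the line through this point parallel to $f_k$ meets $K_k$ in a chord of length at least two. It therefore meets $K_{k+1}$ in such a chord as well. Let $c_k(s_{<k})$ be the $k$th coordinate of the midpoint of the latter chord. Both values $t_k=c_k\pm1$ give the case $k+1$.

For $k=N+1$ we obtain points $\Phi_0(s)$ of the cube with the required dependence on $s$. The odd map $(\Phi_0(s)-\Phi_0(-s))/2$ has the same properties. Let $\Phi$ be its multi-affine extension. Each value of $\Phi$ is a convex combination of its values at the vertices, and $\Phi(0)$ is their average, which is zero. ∎

To apply the lemma, we need an energy identity for (4). In controllable canonical coordinates there is a scalar sequence $p$ with

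$$
\xi(k)=(p(k),\dots,p(k+n-1)),\qquad a(z)p=\delta,\qquad C\xi=b(z)p.
$$

Fix $\epsilon>0$. The Fejér–Riesz theorem gives $|b|^2+\epsilon^2=Z_\epsilon^2|h|^2$ on the unit circle, where $h$ is real, monic, of degree $n$, and has all its roots in the open unit disc. By Jensen's formula, $Z_\epsilon\downarrow Z$ as $\epsilon\downarrow0$.

Put $t=h(z)p$. Since $\deg(h-a)<n$, we have $t(k)=\delta(k)-F\xi(k)$ for a row vector $F$, and $A+BF$ has characteristic polynomial $h$. For finitely supported $t$, Parseval's identity gives

$$
\sum_{k\ge0}\big((C\xi(k))^2+\epsilon^2p(k)^2\big)=Z_\epsilon^2\sum_{k\ge0}t(k)^2. \tag{6}
$$

**Theorem III.2.** *For every plant (2) and every $\gamma>2Z$, there are a polytope $\Pi\subset\mathcal X_\gamma$, with the origin in its interior, and a switched linear function $c$ such that*

$$
A\xi+B\big(\rho(v+c(\xi))-v\big)\in\Pi\qquad\text{for all }\xi\in\Pi,\ v\in\mathbb R.
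$$

*Proof. Finite horizon.* Fix a horizon $H$, and let $t(k)=0$ for $k\ge H$. By (6), the linear map

$$
G:\ (t(0),\dots,t(H-1))\longmapsto Z_\epsilon^{-1}\big(C\xi(k),\,\epsilon p(k)\big)_{0\le k<H+n}
$$

is a contraction. Stacking $G$ on $(I-G^\top G)^{1/2}$ gives a matrix $\hat G$ with $H$ orthonormal columns. Take these columns as the last $H$ vectors of an orthonormal basis, and apply Lemma III.1.

Set all the earlier arguments of $\Phi$ to zero, and call the remaining ones $s_0,\dots,s_{H-1}$. The components of $\Phi$ along the earlier basis vectors are then those of $\Phi(0)=0$. Hence $\Phi/2=\hat Gt$, where $t(k)-s_k/2$ depends only on $s_{<k}$.

Since $\xi(k)$ depends only on $t(0),\dots,t(k-1)$, the difference $\delta(k)-s_k/2$ also depends only on $s_{<k}$. Moreover $|Gt|_\infty\le2$, so for $0\le k\le H$ the state $\xi(k)$ lies in

$$
\Omega_0=\{\xi:\ |C\xi|\le2Z_\epsilon,\ |\xi|_\infty\le2Z_\epsilon/\epsilon\}.
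$$

*Infinite horizon.* Define

$$
\Omega_{j+1}=\{\xi\in\Omega_0:\ \text{for some }c\in\mathbb R,\text{ both points }A\xi+B(c\pm\tfrac12)\text{ lie in }\Omega_j\}.
$$

These sets are compact, convex, symmetric and decreasing. Taking $s_k=\pm1$ above, backward induction gives $\xi(k)\in\Omega_{H-k}$. Thus $0\in\Omega_H$ for every $H$.

Let $\Omega=\bigcap_j\Omega_j$. For $\xi\in\Omega$, the admissible values of $c$ at the successive levels form nested nonempty compact sets. Hence some $c$ gives $A\xi+B(c\pm\frac12)\in\Omega$. It follows that the span of $\Omega$ contains $B$ and is invariant under $A$. By controllability and symmetry, $\Omega$ is a neighborhood of the origin.

*Finitely many modes.* Apply the preceding construction to $(A/\lambda,B/\lambda,C)$ with $0<\lambda<1$. Its numerator is $\lambda^{-n}b(\lambda z)$, whose Mahler measure tends to $Z$ as $\lambda\to1$. For $\lambda$ near one and $\epsilon$ small, we obtain a symmetric convex body $\Omega\subset\mathcal X_\gamma$ in which each $\xi$ admits a $c$ with

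$$
A\xi+B(c\pm\tfrac12)\in\lambda\Omega. \tag{7}
$$

Taking $\xi=0$ and using symmetry gives $\pm B/2\in\lambda\Omega$.

Choose a polytope with $\lambda\Omega\subset\Pi\subset\Omega$, and triangulate its boundary. As in vertex control [18], pick a value $c_i$ satisfying (7) at each vertex $\xi_i$, and extend linearly on the cone over each simplex. Any $\xi\in\Pi$ equals $\sum_i\alpha_i\xi_i$ over one simplex, with $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Then

$$
A\xi+B\big(c(\xi)\pm\tfrac12\big)=\sum_i\alpha_i\big[A\xi_i+B(c_i\pm\tfrac12)\big]+\Big(1-\sum_i\alpha_i\Big)\big(\pm\tfrac12B\big)\in\Pi.
$$

Since $\rho(v+c(\xi))-v$ lies between $c(\xi)-\frac12$ and $c(\xi)+\frac12$, convexity completes the proof. ∎

No other causal converter improves on the bound $2Z$ by more than a factor four.

**Proposition III.3.** *Suppose that a causal converter keeps $|\xi(k)|\le L$ and $|C\xi(k)|\le\gamma$ for all $k$ and all commands with values in $[0,1)$. Then $\gamma\ge Z/2$.*

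*Proof.* Work in canonical coordinates, changing $L$ if necessary. Fix $\epsilon$, and choose $v(k)\in[0,1)$ recursively so that $v(k)+F\xi(k)\in\frac12+\mathbb Z$. Then $|t(k)|\ge1/2$, whatever integer the converter selects.

Replace $t(k)$ by zero for $k\ge H$. The terms with $k\ge H$ on the left of (6) have a sum bounded independently of $H$, because $A+BF$ is stable and $|\xi(H)|\le L$. Hence

$$
Z^2H/4\le(\gamma^2+\epsilon^2L^2)H+O(1).
$$

Let $H\to\infty$, and then $\epsilon\to0$. ∎

**Corollary III.4.** *If $\kappa$ attains $\mathcal X$ in $\mathcal N(1/2)$, then the scheme (4)–(5), with $c$ from Theorem III.2, attains $\mathcal X+\Pi$ in (2). In particular, $\gamma^*\le\mu+2Z$.*

*Proof.* We have $\xi(k)\in\Pi$ for all $k$. The difference $x-\xi$ is a closed-loop trajectory of $\mathcal N(1/2)$ under $\kappa$, with noise $\nu=q-e$. ∎

## IV. Lower bound analysis

A controller can steer the output toward a threshold of the sensor, and so learn more than a noisy measurement would tell it. We show that this is of little use when $\sigma$ is large. The first step is a family of perturbations that moves each new output value by up to one quantization step, while keeping all earlier values nearly in place.

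**Lemma IV.1.** *There are a constant $R_0$ and functions $g_j(s_{<j})$, $j\ge0$, with the following property. For every $k$ there are multi-affine functions $\varphi_k\in\mathbb R^n$ and $\omega_{k,j}\in\mathbb R^m$, $j<k$, of $(s_0,\dots,s_{k-1})\in[-1,1]^k$. They vanish at the origin and satisfy $|\varphi_k|\le R_0$ and $|\omega_{k,j}|_\infty\le4/\sigma$. Moreover, the solution of*

$$
\chi(0)=\varphi_k,\qquad \chi(j+1)=A\chi(j)+E\omega_{k,j}
$$

*satisfies*

$$
|C\chi(j)-s_j-g_j(s_{<j})|\le4/\sigma\qquad\text{for all }j<k. \tag{8}
$$

*Proof.* Since $(C,A)$ is observable, the Riccati equation

$$
\Sigma=A\Sigma A^\top+EE^\top-rKK^\top,\qquad r=1+C\Sigma C^\top,\qquad K=A\Sigma C^\top/r,
$$

has a solution $\Sigma\succeq0$ for which $A-KC$ has its eigenvalues in the closed unit disc [19]. The return-difference identity [20] states that, on the unit circle,

$$
r\,\frac{|\det(zI-A+KC)|^2}{|a(z)|^2}=1+|C(zI-A)^{-1}E|^2.
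$$

Jensen's formula and (3) give $r=\sigma^2$.

Fix $H$, and write a vector of $\mathbb R^{n+(m+1)H}$ as $\zeta=(\zeta^\circ,\omega_0,\dots,\omega_{H-1},\nu_0,\dots,\nu_{H-1})$. Define

$$
\chi(0)=\Sigma^{1/2}\zeta^\circ,\qquad \chi(j+1)=A\chi(j)+E\omega_j,\qquad y_j(\zeta)=C\chi(j)+\nu_j.
$$

For standard Gaussian $\zeta$, the Kalman filter of this system is stationary, with innovation variance $\sigma^2$. Equivalently, there are orthonormal vectors $f_0,\dots,f_{H-1}$ such that $y_j(\zeta)-\sigma\langle\zeta,f_j\rangle$ is a linear combination of the $\langle\zeta,f_i\rangle$ with $i<j$.

Take these as the first vectors of an orthonormal basis in Lemma III.1. For $k\le H$, substitute

$$
\zeta=\sigma^{-1}\Phi(s_0,\dots,s_{k-1},0,\dots,0).
$$

For $j<k$ we get $y_j=s_j+g_j(s_{<j})$, where $g_j$ is multi-affine and does not depend on $k$. All entries of $\zeta$ are at most $4/\sigma$ in modulus. This proves the assertions for $k\le H$, with $R_0=4\sqrt n\,\|\Sigma^{1/2}\|/\sigma$.

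For each fixed $k$, the functions involved are determined by their values at finitely many vertices, and these values are bounded independently of $H$. A diagonal subsequence as $H\to\infty$ gives the assertions for all $k$. ∎

**Theorem IV.2.** *Let $\sigma>8$ and $0<\eta<\frac12-\frac4\sigma$. Every convex set that can be attained in the quantized system (2) can be attained in $\mathcal N(\eta)$.*

*Proof.* Let $\kappa$ attain the convex set $\mathcal X$ in (2). We construct a controller for $\mathcal N(\eta)$ by averaging simulated runs of $\kappa$.

For a sequence $v$, write $(Pv)(k)=\sum_{j<k}CA^{k-1-j}Bv(j)$. At time $k$ the new controller knows

$$
y^\circ(k):=y(k)-(Pv)(k)=Cx^\circ(k)+\nu(k),
$$

where $x^\circ$ is the response to $x(0)$, $d$ and $w$ with zero control.

Regard $y^\circ$ as a fixed sequence, and define random variables $Y_k,Q_k,s_k,U_k$ recursively. First set

$$
Y_k=y^\circ(k)+(PU)(k)+g_k(s_{<k}).
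$$

Given the past, let $Q_k=\lfloor Y_k\rfloor+1$ with probability $Y_k-\lfloor Y_k\rfloor$, and $Q_k=\lfloor Y_k\rfloor$ otherwise. Then set

$$
s_k=Q_k-Y_k,\qquad U_k=\rho\big(\kappa_k(Q_0,\dots,Q_k)\big).
$$

Thus $|s_k|\le1$, and $s_k$ has conditional mean zero. The new controller applies $v(k)=\mathbb E\,U_k$. This is a finite sum, and a deterministic function of $y(0),\dots,y(k)$.

Fix $k$ and one outcome of the random choices. Let $X(0),\dots,X(k)$ be the trajectory of the plant with initial state $x(0)+\varphi_k$, integer inputs $U_j$, and disturbances $d$ and $w(j)+\omega_{k,j}$. The last of these is admissible in (2), because $\eta+4/\sigma<1/2$. For $j<k$,

$$
CX(j)-Q_j=-\nu(j)+C\chi(j)-s_j-g_j(s_{<j}).
$$

By (8), this has modulus less than $1/2$, so $\rho(CX(j))=Q_j$. Therefore $X$ is a closed-loop trajectory of (2) under $\kappa$ up to time $k$.

The vector $\chi(k)$ is multi-affine in $s_{<k}$ and has no constant term. Each of its monomials has mean zero, as is seen by conditioning on the past of its last factor. Hence

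$$
\mathbb E\,X(k)=x^\circ(k)+\sum_{j<k}A^{k-1-j}Bv(j)=x(k).
$$

If $|x(0)|,|d|\le R$, then every outcome has $|X(k)|\le L_{R+R_0}$, and has $X(k)\in\mathcal X$ when $k\ge k_{R+R_0}$. By convexity, the same holds for $x(k)$. ∎

**Remark 1.** The proof does not use the rounding of the input. Some restriction on $\sigma$ is necessary, however. For $P=\beta/(z-1)$ with $\beta>0$ and $E=0$, an initial open-loop experiment finds an integer $D$ with $|D-d|\le1$. The relay that applies $-D-2$ when $q\ge1$, and $-D+2$ otherwise, then attains $\{|e-\frac12|\le3\beta\}$. This set cannot be attained in $\mathcal N(\eta)$ if $\eta>3\beta$, because two outputs that differ by the constant $2\eta$ can produce identical measurements.

Proposition III.3 used arbitrary commands. We next show that, when $M$ is bounded away from 2 from above, a cost proportional to $Z$ arises in regulation as well.

**Proposition IV.3.** *If $M>2$, then $\gamma^*\ge\frac29(1-2/M)Z$.*

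*Proof.* Let a controller attain $\mathcal X_\gamma$ with $\gamma>0$. Take $d=0$, $w=0$ and $|x(0)|\le1$. The states are uniformly bounded. Since $B\ne0$, so are the integer inputs $U_k=\rho(u(k))$, say by $L$. We bound in two ways the number $N_H$ of words $(U_0,\dots,U_{H-1})$ that occur.

Restrict $x(0)$ to the invariant subspace of the eigenvalues of modulus greater than one. If two such states $x,x'$ produce the same word, then $A^H(x-x')$ is bounded independently of $H$. Each word thus accounts for a volume $O(M^{-H})$ in that subspace. As in the data-rate theorem, $N_H\ge c_0M^H$ for some $c_0>0$.

For the other bound, put $\hat U=\sum_{k<H}U_kz^{-k}$ and $\hat e=\sum_{k<H}e(k)z^{-k}$. The relation $a(z)e=b(z)U$ shows that $a\hat e-b\hat U$ has at most $2n$ nonzero coefficients, all uniformly bounded. Fix $\epsilon>0$, and set

$$
W=\frac{|b|^2}{|a|^2+\epsilon}+\epsilon,\qquad r^2=\gamma^2+\epsilon L^2.
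$$

On the unit circle, $|b\hat U|/\sqrt{|a|^2+\epsilon}\le|\hat e|+O(1)$. Also $\int_{\mathbb T}|\hat e|^2\le\gamma^2H+O(1)$. Hence, uniformly over the words that occur,

$$
\int_{\mathbb T}W|\hat U|^2\le r^2H+O(\sqrt H).
$$

Spectral factorization gives $W=g^2|1+\sum_{j\ge1}h_jz^{-j}|^2$, with real $h_j$ and $\log g=\frac12\int_{\mathbb T}\log W$. By Parseval's identity, each word that occurs satisfies

$$
S(U):=\sum_{k<H}\Big(U_k+\sum_{j=1}^kh_jU_{k-j}\Big)^2\le\frac{r^2}{g^2}H+O(\sqrt H).
$$

For $\beta>0$ and real $\theta$, we have $\sum_{l\in\mathbb Z}\exp(-\beta(l+\theta)^2)\le1+\sqrt{\pi/\beta}$. Summing over $U_{H-1},\dots,U_0$ in this order yields

$$
\sum_{U\in\mathbb Z^H}\exp(-\beta S(U))\le\big(1+\sqrt{\pi/\beta}\big)^H.
$$

Choose $\beta=g^2/(2r^2)$. Each word that occurs then contributes at least $\exp(-H/2-O(\sqrt H))$. Comparing with $N_H\ge c_0M^H$ gives

$$
M\le\exp(\tfrac12)\big(1+\sqrt{2\pi}\,r/g\big).
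$$

As $\epsilon\to0$, we have $r\to\gamma$ and $\liminf g\ge Z/M$. Therefore

$$
\gamma\ \ge\ \frac{1-\exp(\frac12)/M}{\sqrt{2\pi}\,\exp(\frac12)}\,Z\ \ge\ \frac29\Big(1-\frac2M\Big)Z. \qquad∎
$$

We can now collect the bounds.

**Theorem IV.4.** *For every plant (2),*

$$
\max\Big\{\Big(1-\frac8\sigma\Big)\mu,\ \ \frac29\Big(1-\frac2M\Big)Z\Big\}\ \le\ \gamma^*\ \le\ \mu+2Z.
$$

*In particular, (1) holds.*

*Proof.* The upper bound is Corollary III.4. If $\sigma>8$, Theorem IV.2 gives $\gamma^*\ge2\eta\mu$ for every positive $\eta<\frac12-\frac4\sigma$, which proves the first lower bound. The second is Proposition IV.3. Each is trivial outside the stated range.

If $M>8$, then $\sigma\ge M$ gives $(1-8/M)\mu\le\gamma^*$. The second bound gives $(1-8/M)\,2Z\le9\gamma^*$. Adding these proves (1). ∎

The first lower bound also applies to stable plants when the persistent disturbance is large enough that $\sigma>8$. Along any family of plants with $\sigma\to\infty$ and $Z/\mu\to0$, it shows that $\gamma^*/\mu\to1$, however fast the order grows.

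## V. Two-level regulation

We now turn to plants that, like the integrator of [1], have no exponentially unstable mode.

**Theorem V.1.** *Suppose that $E=0$, that $P$ has no pole outside the closed unit disc, and that $P$ has no zero on the unit circle.*

*(a) We have $\mu\le1/2$, and hence $\gamma^*\le1/2+2Z$.*

*(b) If $Z<1/4$, the scheme (4)–(5), with a suitable finite-dimensional affine time-invariant $\kappa$, gives $q(k)\in\{0,1\}$ for all large $k$, for every $x(0)$ and $d$.*

*(c) If $P$ has a pole at $1$, two levels are the minimum: for any controller and any $x(0)$, the sequence $q$ is eventually constant for at most countably many $d$.*

*Proof.* Write $\zeta=z^{-1}$, and let $\|\cdot\|_1$ be the sum of the moduli of the coefficients of a polynomial. Let $p_1,\dots,p_\ell$ be the roots of $(z-1)a(z)$ on the unit circle, and let $z_i$ be the roots of $b$ outside it, all with multiplicity. Put

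$$
a_0(\zeta)=\prod_i(1-p_i\zeta),\qquad b_0(\zeta)=\zeta^n\prod_i(1-z_i\zeta).
$$

For any $\epsilon>0$, we construct a real polynomial $\Gamma$ with

$$
a_0\mid1-\Gamma,\qquad b_0\mid\Gamma,\qquad \|\Gamma\|_1<1+\epsilon. \tag{9}
$$

We use sparse filters of the kind introduced by Güntürk [21]. For an integer $L\ge2$, let $\theta_0,\dots,\theta_{\ell-1}$ be the Lagrange weights that extrapolate polynomials of degree below $\ell$ from the nodes $1,L,\dots,L^{\ell-1}$ to $0$:

$$
\theta_i=\prod_{j\ne i}\frac{L^j}{L^j-L^i}.
$$

They tend to $(1,0,\dots,0)$ as $L\to\infty$. Fix $L$ so that $\Theta(\zeta)=\sum_i\theta_i\zeta^{L^i}$ has $\|\Theta\|_1<1+\epsilon$. The extrapolation property gives $1-\Theta=(1-\zeta)^\ell V(\zeta)$ for a polynomial $V$ with $V(0)=1$.

Let $j\to\infty$ along integers for which all $p_i^j\to1$. Such integers exist by Dirichlet's approximation theorem. Put

$$
\Gamma_j(\zeta)=1-V(\zeta^j)\prod_i(1-p_i^j\zeta^j).
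$$

Then $a_0\mid1-\Gamma_j$ and $\|\Gamma_j\|_1\to\|\Theta\|_1$. Also, $\Gamma_j\to0$ locally uniformly in $|\zeta|<1$.

Let $R_j$, of degree below $\deg b_0$, interpolate $\Gamma_j/a_0$ at the roots of $b_0$, with multiplicity. These roots lie in the open disc, so $R_j\to0$. For large $j$, the polynomial $\Gamma=\Gamma_j-a_0R_j$ satisfies (9).

Now use the controller $v=-Ky$ with $K=\Gamma/(P(1-\Gamma))$. By (9), the closed-loop transfer functions $\Gamma$, $1-\Gamma$, $\Gamma/P$ and $P(1-\Gamma)$ are proper and stable, and the last vanishes at $z=1$. The loop is thus internally stable and rejects constant disturbances. Its output is $-\Gamma\nu$ plus a decaying transient. This proves (a).

Since $b(1)\ne0$, there is an equilibrium $\bar x=A\bar x+B\bar v$ with $C\bar x=1/2$. The controller $v=-K(y-\frac12)$ gives the same loop in the variable $x-\bar x$, with constant disturbance $d-\bar v$. By Corollary III.4, for any $\gamma>2Z$ the scheme achieves

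$$
\limsup_{k\to\infty}\big|e(k)-\tfrac12\big|\le\tfrac12(1+\epsilon)+\gamma.
$$

If $Z<1/4$, the right side can be made less than one. This proves (b).

For (c), there are only countably many eventually constant integer sequences. If two values $d\ne d'$ produce the same $q$, they produce the same input. Their errors then differ by $d-d'$ times the step response of $P$, which is unbounded. This contradicts the equality of the quantized errors. ∎

**Remark 2.** Suppose that all the zeros lie in the open unit disc. Then we can take $\epsilon=0$ in (6), and the linear law $c(\xi)=F\xi$ has accuracy $Z/2$, as in [7]. So Proposition III.3 is sharp, and for these plants $Z<1$ suffices in (b). The plant of [1] has $Z=1$ and lies exactly on the boundary of this condition.

## VI. Comparison with linear error feedback

A *linear time-invariant error feedback* is a converter of the form

$$
u(k)=v(k)+\sum_{j=1}^kl_j\,\delta(k-j).
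$$

This includes Sigma-Delta modulators with linear loop filters and unit signal transfer, and the optimal quantizer of [7]. The following example shows that switching is essential in Theorem III.2. It uses Montgomery's power sums [22], in the way that Queffélec [23] used them for Schäffer's problem.

**Proposition VI.1.** *For every odd prime $r$, there is a plant of order $n=2r-1$, with $a(z)=(z-1)z^{n-1}$ and $Z=2$, that has the following property. Every linear time-invariant error feedback that keeps $\xi$ bounded and $|C\xi|\le\gamma$ for all commands has $\gamma\ge\sqrt{n/8}$. The switched converter achieves every $\gamma>4$.*

*Proof.* Let $\chi$ be a multiplicative character of order $r-1$ modulo $r$, and define

$$
z_j^{-1}=2^{-1/(2r-2)}\chi(j)\exp(2\pi\mathrm ij/r),\qquad j=1,\dots,r-1.
$$

Take $b(z)=\prod_j(z-z_j)(z-\bar z_j)$, so that $Z=2$.

We claim that $|\sum_jz_j^{-k}|\le\sqrt r$ for every $k\ge1$. If $r(r-1)$ does not divide $k$, this is the standard bound on Gauss sums. Otherwise the modulus is at most $(r-1)2^{-r/2}<1$.

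Let $\Delta=\rho(u)-u$. By the choice of $v$, this can be any sequence in $(-\frac12,\frac12)$. The map from $\Delta$ to $C\xi$ is a convolution with a sequence $g$, where $g(0)=0$ and $g(1)=1$. Hence $\gamma\ge\frac12\sum_k|g(k)|$.

Moreover $g=b(z)p$, where the corresponding impulse response $p$ is bounded, because $\xi$ is. The $z$-transform of $g$ therefore vanishes at every $z_j$. That is,

$$
1+\sum_{k\ge1}g(k+1)z_j^{-k}=0.
$$

Summing over $j$ gives $r-1\le\sqrt r\sum_{k\ge2}|g(k)|$. Thus

$$
\gamma\ge\frac12\Big(1+\frac{r-1}{\sqrt r}\Big)\ge\frac{\sqrt r}2\ge\sqrt{n/8}.
$$

The last assertion is Theorem III.2. ∎

## VII. Conclusions and future work

For every minimal single-input single-output plant, switched error feedback limits the cost of input rounding to any amount above twice the Mahler measure of the numerator. When $\sigma>8$, output rounding costs at least a fraction $1-8/\sigma$ of the cost of arbitrary bounded noise. For $M\ge16$, these results and Proposition IV.3 determine the smallest attainable error amplitude within a factor 20, at every order.

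We do not obtain a matching lower bound on $\gamma^*$ for general plants with $M\le8$, and we do not claim that the constants $2$ and $8$ are optimal. The number of modes of the switched law is finite, but we give no bound on it. An efficient synthesis, and versions with saturating quantizers or uncertain models, remain open.
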